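# Task-Aware Precision Estimation: A Short Proof of the Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A precision matrix learned together with a neural network must serve the prediction task while staying close to the statistics of the data. Cavallo, Rey, Marques and Isufi recently proved that their joint estimator attains the Frobenius rate of the graphical lasso, up to a bias caused by the task. Their proof splits the error into three blocks, imports two inequalities for these blocks, and balances the resulting $\ell_1$ norms. We give a shorter proof in which the error is never split and its $\ell_1$ norm never appears. After the sample covariance is corrected on the true support, the true precision matrix solves the graphical lasso exactly. The rate then follows by counting the corrected entries. The proof is self-contained, gives explicit constants, and needs no relation between dimension, sparsity and sample size.

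## I. Introduction

Graphs inferred from data are used to process brain measurements, financial series and sensor recordings. For Gaussian data, a natural graph is the support of the precision matrix, and a standard estimator is the graphical lasso (GL) [1]. With $N$ variables, $T$ samples and $S$ non-zero off-diagonal entries, its Frobenius error is of order $\sqrt{(N+S)\log N/T}$ [2].

GL ignores the task for which the graph is needed. The PNN-Joint method of Cavallo, Rey, Marques and Isufi [3] therefore ties it, through a quadratic penalty, to a second matrix trained inside a precision neural network (PNN). Their main guarantee [3, Theorem 1] states that the GL rate survives, with an extra term proportional to the distance between the two matrices. Their stability bound for filters [3, Theorem 2] follows from it.

Most of the proof in [3] tracks how the unknown error is distributed over the diagonal, the true edges and the non-edges. We avoid this by working with the sampling noise, which is explicit. Outside the true support, the noise already qualifies as a subgradient of the penalty, so only $N+S$ of its entries enter the bound. This is an instance of the dual certificate method [4], [5], discussed in Section IV. Our contributions are the following.

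**(C1) Short Proof.** We prove [3, Theorem 1] from one explicit matrix, one derivative along a segment, and one chain of inequalities. The only probabilistic input is an entrywise tail bound, which we also prove.

**(C2) Full Strength.** We add no hypotheses and obtain an explicit bound for all $N\ge2$ and $T\ge1$. It holds for all iterations simultaneously and yields [3, Theorem 2].

The proofs appear in Appendices A–C.

## II. Preliminaries

This section fixes the notation and recalls the estimator and the filters of [3].

### A. Precision Matrix and Graphical Lasso

Let $\mathbf x_1,\dots,\mathbf x_T\in\mathbb R^N$ be zero-mean samples with covariance $\mathbf C_0$ and precision $\mathbf\Theta_0=\mathbf C_0^{-1}$, and let $\hat{\mathbf C}=T^{-1}\sum_\tau \mathbf x_\tau\mathbf x_\tau^\top$. We write $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf A^\top\mathbf B)$. The GL objective with weight $\beta>0$ is

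$$
\mathcal L_{\rm GL}(\mathbf A)=-\log\det\mathbf A+\langle\hat{\mathbf C},\mathbf A\rangle+R(\mathbf A),
\qquad R(\mathbf A)=\beta\sum_{j\ne k}|A_{jk}| .
$$

### B. Joint Estimation

Let $\mathcal C$ be the convex set of symmetric matrices $\mathbf A\succ0$ with $\|\mathbf A\|_2\le M$. Given $\alpha\in[0,1)$, $\gamma\ge0$ and the current task-trained matrix $\tilde{\mathbf\Theta}$, an iteration of PNN-Joint minimizes $(1-\alpha)\mathcal L_{\rm GL}(\mathbf A)+\frac\gamma2\|\mathbf A-\tilde{\mathbf\Theta}\|_F^2$ over $\mathcal C$. After division by $1-\alpha$, this reads

$$
\mathbf\Theta=\operatorname*{arg\,min}_{\mathbf A\in\mathcal C}\ \mathcal L_{\rm GL}(\mathbf A)+\frac\kappa2\|\mathbf A-\tilde{\mathbf\Theta}\|_F^2,
\qquad \kappa=\frac{\gamma}{1-\alpha}. \tag{1}
$$

The minimizer exists and is unique, since $\mathcal C$ is bounded and the objective is strictly convex and diverges near singular matrices. As in the proof in [3], we drop the iteration index and pair each minimizer $\mathbf\Theta$ with the matrix $\tilde{\mathbf\Theta}$ that appears in its objective.

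### C. Precision Filters

A precision filter is a matrix polynomial $\mathbf H(\mathbf A)=\sum_{k=0}^K h_k\mathbf A^k$, with frequency response $h(\mu)=\sum_k h_k\mu^k$. It is $P$-Lipschitz on an interval if $|h(\mu)-h(\nu)|\le P|\mu-\nu|$ for all $\mu,\nu$ in that interval.

## III. Theoretical Analysis

We first bound the error of the estimate (1) and then pass to the filter output. The data model is that of [3].

**Assumption 1.** *The samples are independent with law $\mathcal N(\mathbf 0,\mathbf C_0)$. The eigenvalues of $\mathbf C_0$ lie in $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$, and $\mathbf\Theta_0$ has $S$ non-zero entries off the diagonal.*

Throughout, $N\ge2$, $T\ge1$ and $r_T=\sqrt{(N+S)\log N/T}$.

### A. Error of the Joint Estimate

**Theorem 1.** *Let Assumption 1 hold, let $M\ge1/\lambda_{\min}$, and set $\beta=Q\sqrt{\log N/T}$ with $Q\ge8\lambda_{\max}$. With probability at least $1-2/N^2$, the following holds for all $\alpha\in[0,1)$, $\gamma\ge0$ and $\tilde{\mathbf\Theta}\in\mathbb R^{N\times N}$. If the minimizer in (1) satisfies $\|\mathbf\Theta-\tilde{\mathbf\Theta}\|_F\le\xi$, then*

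$$
\|\mathbf\Theta-\mathbf\Theta_0\|_F\le\frac{M}{\lambda_{\min}}\left(2Q\,r_T+\frac{\gamma}{1-\alpha}\,\xi\right). \tag{2}
$$

Theorem 1 gives $\|\mathbf\Theta-\mathbf\Theta_0\|_F=\mathcal O_P\big(r_T+\frac{\gamma}{1-\alpha}\xi\big)$ as $N,T\to\infty$, which is [3, Theorem 1]. The factor $M/\lambda_{\min}$ is the same one that [3] absorbs into $\mathcal O_P$. The event in the theorem depends only on $\hat{\mathbf C}$, so $\tilde{\mathbf\Theta}$ may depend on the samples and labels in any way.

The idea of the proof is that sampling and the task perturb GL in the same way. The estimate $\mathbf\Theta$ solves GL over $\mathcal C$ with input $\hat{\mathbf C}+\kappa(\mathbf\Theta-\tilde{\mathbf\Theta})$. The truth $\mathbf\Theta_0$ solves it with input $\hat{\mathbf C}+\mathbf W$, where $\mathbf W$ has at most $N+S$ non-zero entries, each of size at most $2\beta$. The parenthesis in (2) bounds the distance between these two inputs. Appendix B turns this into a direct computation.

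### B. Stability of Precision Filters

The network runs on $\tilde{\mathbf\Theta}$, so we next compare the filter built on this matrix with the ideal one.

**Theorem 2.** *In the setting and on the event of Theorem 1, let $\tilde{\mathbf\Theta}$ be symmetric, and let $\mathbf H$ be $P$-Lipschitz on an interval containing the spectra of $\tilde{\mathbf\Theta}$ and $\mathbf\Theta_0$. Then, for every $\mathbf x\in\mathbb R^N$,*

$$
\|\mathbf H(\tilde{\mathbf\Theta})\mathbf x-\mathbf H(\mathbf\Theta_0)\mathbf x\|_2
\le P\left[\xi+\frac{M}{\lambda_{\min}}\left(2Q\,r_T+\frac{\gamma}{1-\alpha}\,\xi\right)\right]\|\mathbf x\|_2 .
$$

Theorem 2 is [3, Theorem 2] with explicit constants. Its derivation from Theorem 1 is the same as in [3] and is included for completeness.

## IV. Related Work

The GL rate is due to Rothman et al. [2], who expand the objective around $\mathbf\Theta_0$ and split the error according to the true support. This splitting underlies the theory of decomposable penalties [6] and the lecture-note treatment in [7]. Navarro et al. [8] adapt it to GL with a fairness penalty. The conference version [9] of [3] adapts it to (1), obtaining a bias term that involves $\tilde{\mathbf\Theta}-\mathbf\Theta_0$. Ravikumar et al. [10] take another route, which requires an irrepresentability condition.

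The closest work is [3, Appendix D], the only earlier proof of Theorem 1 that we know. It already avoids Taylor remainders and localization. We keep three of its ideas: testing first-order optimality in the direction of $\mathbf\Theta_0$, obtaining curvature from the resolvent identity, and bounding the coupling term by Cauchy–Schwarz. Table I lists what is removed, with $\mathbf\Delta=\mathbf\Theta-\mathbf\Theta_0$. Both proofs need entrywise concentration of $\hat{\mathbf C}$, which in [3] lies inside the first imported inequality.

**Table I.** Steps of the proof in [3] and their replacements.

| Step | Proof in [3] | Appendix B |
|---|---|---|
| Noise | Imports [8, (22)], which separates the diagonal of $\mathbf\Delta$ from the rest | Absorbed into one matrix $\mathbf Z$, up to a sparse remainder $\mathbf W$ |
| Penalty | Imports [8, (30)], which separates edges from non-edges | Bounded below by $\langle\mathbf Z,\cdot\rangle$ |
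| Sparsity | Regroups the $\ell_1$ norms of the blocks with an auxiliary constant, then converts them to Frobenius norms | Counts the entries of $\mathbf W$ |
| Optimality | Uses the subdifferential of the objective at the unknown estimate | Differentiates along a segment |

Choosing a subgradient at the true parameter is not our idea. It is the source condition argument of Burger and Osher [4] and the basis of dual certificates in sparse recovery [11]. In particular, Zhang and Zhang [5, Section 4.1] bound Bregman errors by the distance from the negative loss gradient to the subdifferential of the penalty, using an auxiliary minimizer and restricted strong convexity. Our $\|\mathbf W\|_F$ is an upper bound on that distance. What we add is that, for (1), the certificate can be written down and compared with the estimate directly, with the coupling term entering as part of the same perturbation.

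The view of GL as a Lipschitz function of its input also has a precedent. Chen, Xu and Zähle [12, Theorem 4.2] prove this property for the fully penalized problem, with a constant of order $(N/\beta)^2$, by smoothing and an implicit function theorem. Our proofs do not invoke any of the results cited in this section.

## V. Conclusion

We gave a short, self-contained proof of the error bound for PNN-Joint and recovered the filter stability bound from it. Sparsity is used once, to count the entries of an explicit matrix, and the spectral constraint supplies the curvature. As in [3], the results concern the exact minimizer of (1). Bounding $\xi$ along the training trajectory is a separate question that we do not address.

## Appendix A. Auxiliary Lemma

The following tail bound is standard (cf. [10, Lemma 1]). We prove it by Bernstein's moment argument.

**Lemma 1.** *Under Assumption 1, if $0<\beta\le\lambda_{\max}$, then*

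$$
\mathbb P\Big(\max_{j,k}\big|[\hat{\mathbf C}-\mathbf C_0]_{jk}\big|>\beta\Big)\le2N^2\exp\left(-\frac{T\beta^2}{16\lambda_{\max}^2}\right).
$$

**Proof.** Fix $j,k$ and let $y=x_jx_k/\lambda_{\max}$, where $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf C_0)$. Each coordinate has variance at most $\lambda_{\max}$, so Cauchy–Schwarz gives $\mathbb E|y|^m\le(2m-1)!!\le2^{m-1}m!$. Hence, for $|s|\le1/4$,

$$
\mathbb E e^{sy}\le1+s\,\mathbb Ey+\tfrac12\sum_{m\ge2}(2|s|)^m\le\exp(s\,\mathbb Ey+4s^2).
$$

Put $u=\beta/\lambda_{\max}\le1$. By Chernoff's bound with $s=\pm u/8$, the average of $T$ independent copies of $y$ deviates from $\mathbb Ey$ by more than $u$ with probability at most $2e^{-Tu^2/16}$. Summing over the $N^2$ entries gives the claim. $\blacksquare$

## Appendix B. Proof of Theorem 1

Let $\mathbf\Delta=\mathbf\Theta-\mathbf\Theta_0$, and note that $Qr_T=\beta\sqrt{N+S}$. Since $M\ge1/\lambda_{\min}$, both $\mathbf\Theta_0$ and $\mathbf\Theta$ lie in $\mathcal C$. Thus $-M\mathbf I\preceq\mathbf\Delta\preceq M\mathbf I$ and $\|\mathbf\Delta\|_F\le M\sqrt N$, which implies (2) when $\beta>\lambda_{\min}$. Otherwise, Lemma 1 and $Q\ge8\lambda_{\max}$ show that, with probability at least $1-2/N^2$, all entries of $\mathbf C_0-\hat{\mathbf C}$ lie in $[-\beta,\beta]$. We work on this event.

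**Certificate.** Form $\mathbf Z$ from $\mathbf C_0-\hat{\mathbf C}$ by overwriting the $N+S$ entries on the support of $\mathbf\Theta_0$, with $0$ on the diagonal and $\beta\operatorname{sign}([\mathbf\Theta_0]_{jk})$ off it. Then $\mathbf Z$ has zero diagonal and entries in $[-\beta,\beta]$, and

$$
\langle\mathbf Z,\mathbf\Theta\rangle\le R(\mathbf\Theta),\qquad\langle\mathbf Z,\mathbf\Theta_0\rangle=R(\mathbf\Theta_0). \tag{3}
$$

The remainder $\mathbf W=\mathbf C_0-\hat{\mathbf C}-\mathbf Z$ has at most $N+S$ non-zero entries, each of size at most $2\beta$. Therefore $\|\mathbf W\|_F\le2Qr_T$.

**Optimality.** For $t\in[0,1]$, the matrix $\mathbf\Theta-t\mathbf\Delta$ lies in $\mathcal C$, so its objective value in (1) is at least that of $\mathbf\Theta$. By convexity of $R$ and (3),

$$
R(\mathbf\Theta-t\mathbf\Delta)-R(\mathbf\Theta)\le t\big(R(\mathbf\Theta_0)-R(\mathbf\Theta)\big)\le-t\langle\mathbf Z,\mathbf\Delta\rangle .
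$$

The other terms of (1) are smooth, with gradient $\hat{\mathbf C}-\mathbf\Theta^{-1}+\kappa(\mathbf\Theta-\tilde{\mathbf\Theta})$ at $\mathbf\Theta$. Dividing the change in the objective by $t$ and letting $t\downarrow0$ gives $\langle\hat{\mathbf C}+\mathbf Z-\mathbf\Theta^{-1}+\kappa(\mathbf\Theta-\tilde{\mathbf\Theta}),\mathbf\Delta\rangle\le0$. Since $\hat{\mathbf C}+\mathbf Z=\mathbf C_0-\mathbf W$, this says

$$
\langle\mathbf C_0-\mathbf\Theta^{-1},\mathbf\Delta\rangle\le\langle\mathbf W+\kappa(\tilde{\mathbf\Theta}-\mathbf\Theta),\mathbf\Delta\rangle. \tag{4}
$$

**Final bound.** We have $\mathbf C_0-\mathbf\Theta^{-1}=\mathbf C_0\mathbf\Delta\mathbf\Theta^{-1}$. Moreover, $\mathbf C_0\succeq\lambda_{\min}\mathbf I$ and $\mathbf\Delta\mathbf\Theta^{-1}\mathbf\Delta\succeq\mathbf\Delta^2/M\succeq0$. Together with (4) and Cauchy–Schwarz, these give

$$
\frac{\lambda_{\min}}{M}\|\mathbf\Delta\|_F^2
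\le\operatorname{tr}(\mathbf C_0\mathbf\Delta\mathbf\Theta^{-1}\mathbf\Delta)
=\langle\mathbf C_0-\mathbf\Theta^{-1},\mathbf\Delta\rangle
\le(2Qr_T+\kappa\xi)\,\|\mathbf\Delta\|_F ,
$$

and (2) follows. $\blacksquare$

**Remark (bounded dimension).** The asymptotics in [3] have $N,T\to\infty$, but the $\mathcal O_P$ rate also holds when $N$ stays bounded. In that case, set $\mathbf Z$ to zero outside the support of $\mathbf\Theta_0$. Then (3) holds for every sample, and $\|\mathbf W\|_F\le\|\hat{\mathbf C}-\mathbf C_0\|_F+\beta\sqrt S$. This is $\mathcal O_P(r_T)$, because $\mathbb E\|\hat{\mathbf C}-\mathbf C_0\|_F^2\le3N^2\lambda_{\max}^2/T$. The last two steps apply with this bound in place of $2Qr_T$.

## Appendix C. Proof of Theorem 2

We use the classical argument for Lipschitz functions of symmetric matrices [13], as in [3]. Let $(\mu_j,\mathbf u_j)$ and $(\nu_k,\mathbf v_k)$ be orthonormal eigensystems of $\tilde{\mathbf\Theta}$ and $\mathbf\Theta_0$. Then

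$$
\big|\mathbf u_j^\top\big(\mathbf H(\tilde{\mathbf\Theta})-\mathbf H(\mathbf\Theta_0)\big)\mathbf v_k\big|
=|h(\mu_j)-h(\nu_k)|\,|\mathbf u_j^\top\mathbf v_k|
\le P\,\big|\mathbf u_j^\top(\tilde{\mathbf\Theta}-\mathbf\Theta_0)\mathbf v_k\big| .
$$

Squaring and summing over $j,k$ yields

$$
\|\mathbf H(\tilde{\mathbf\Theta})-\mathbf H(\mathbf\Theta_0)\|_F\le P\|\tilde{\mathbf\Theta}-\mathbf\Theta_0\|_F\le P\big(\xi+\|\mathbf\Theta-\mathbf\Theta_0\|_F\big).
$$

The spectral norm is at most the Frobenius norm, so (2) gives the claim. $\blacksquare$
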